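\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{The Price of a Short Horizon in Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much can be lost by shortening the horizon of linear Model Predictive Control. For a plant with $n$ states, convex constraints, and horizons $n\le N\le T$, the $T$-step feasible set is shown to lie within a factor $26\gamma n^{5/2}(11T/N)^n$ of the $N$-step feasible set, where $\gamma$ measures the asymmetry of the constraints. The inclusion holds on the states that have a bounded admissible past, and the factor depends on neither the system matrices nor the weights. It follows that a feasibility governor with a minimum step completes a set-point change that would require a horizon $N^*\ge N$ in $O((N^*/N)^n)$ reference updates, with a constant that depends only on $n$, $\gamma$, and the steady-state margin. For bounded states and inputs and positive definite weights, the time between updates is also bounded explicitly. A chain of integrators shows that no governor achieves a smaller exponent. A two-state example shows that the original feasibility governor obeys no such bound.
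\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) enforces constraints by planning $N$ steps ahead, and the usual route to stability asks every plan to end in a terminal set around the set-point \cite{mayne}. A distant set-point therefore calls for a long horizon. The Feasibility Governor (FG) of Skibik et al.\ \cite{fg} removes this requirement. It gives a short-horizon MPC the closest reference for which a plan exists, and this reference reaches the target in finite time. In the double integrator example of \cite{fg}, a governed horizon $N=10$ replaces the horizon $N^*=236$ needed without a governor, and the rise time grows by about $37\%$.

That example raises a basic question: how much can a long horizon do that a short one cannot? The convergence proof in \cite{fg} gives no time estimate. It is not even clear that an estimate in terms of $N$ and $N^*$ should exist. Feasible sets can grow exponentially with the horizon, and the plant may be unstable, nearly uncontrollable, or subject to constraints that couple states and inputs.

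In this paper, we answer the question with a growth law for the feasible sets $\Gamma_N$. Suppose that the plant has $n$ states and that its outputs are confined to a compact convex neighborhood $\mc Y$ of the origin, with $-\mc Y\subseteq\gamma\mc Y$. We prove that, for $n\le N\le T$,
\[
\Gamma_T\subseteq 26\,\gamma\,n^{5/2}\,(11T/N)^n\,\Gamma_N
\]
on the states that have a bounded admissible past. These include all states that can be reached from an admissible equilibrium without violating the constraints. Using this law, we show that an FG which declines very small steps reaches the target in $O((N^*/N)^n)$ updates, from anywhere in the region of attraction of the original FG. A chain of integrators shows that the exponent $n$ is optimal in both statements. On that plant, every governor needs a time of order $(N^*/N)^{n-1}$ times $N^*$. Finally, we show that the original FG can take arbitrarily long when $n=2$, $N=3$, and $N^*\le15$.

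Later work on the FG has reduced or removed its offline computations \cite{fgtac,tsfg} and treated nonlinear plants \cite{convens}. MPC for tracking \cite{limon,krupa} optimizes over the same kind of feasible set. Its exponential stability and transient performance are established in \cite{kohler}, with constants that depend on the plant. The cost of fast controls was determined by Seidman and Yong \cite{seidman,seidmanyong} for a fixed plant without state constraints, in the limit of vanishing transfer time. The closest uniform estimates are those of Tur\'an \cite{turan} and Nazarov \cite{nazarov} for exponential sums. They apply directly to the reachable sets of a stable plant with input constraints only, whose support functions are explicit. Our proof reduces general plants and constraints to that situation, by combining John's ellipsoid \cite{john}, a Riccati identity in reverse time \cite{willems}, and the peak-gain argument of Boyd and Doyle \cite{boyddoyle}. We are not aware of an earlier plant-independent comparison of MPC feasible sets, or of a governor whose convergence is bounded in terms of $N^*/N$.

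\textit{Notation:} Stacked vectors are written $(a,b)$, and $\|x\|_P^2=x^TPx$. Sums, differences, and multiples of sets are taken elementwise. The projection of a set of pairs $(x,v)$ onto $x$ is denoted by $\Pi_x$. For a polynomial $p$, $\|p\|_1$ is the sum of the moduli of its coefficients. A matrix is Schur if its eigenvalues lie in the open unit disk.

\section{Problem Setting}
The plant is
\begin{subequations}\label{eq:plant}
\begin{align}
x_{k+1}&=Ax_k+Bu_k,\\
y_k&=Cx_k+Du_k,\\
z_k&=Ex_k+Fu_k,
\end{align}
\end{subequations}
with state $x_k\in\reals^n$, input $u_k$, constrained output $y_k$, and tracking output $z_k$. The dimensions of $u$, $y$, and $z$ are arbitrary. A trajectory is \emph{admissible} if $y_k\in\mc Y$ at every step.

\begin{ass}\label{ass:plant}
The pair $(A,B)$ is stabilizable, and each $v$ is the tracking output of exactly one equilibrium $(\bar x_v,\bar u_v)$.
\end{ass}
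The equilibrium and its output $\bar y_v=C\bar x_v+D\bar u_v$ are then linear in $v$.

\begin{ass}\label{ass:Y}
The set $\mc Y$ is compact and convex, and the origin is an interior point.
\end{ass}
Let $\gamma\ge1$ be the smallest number with $-\mc Y\subseteq\gamma\mc Y$, so that $\gamma=1$ for symmetric constraints. Given a margin $\epsilon\in(0,1)$ and a target $r$, define
\[
\mc R_\epsilon=\{v~|~\bar y_v\in(1-\epsilon)\mc Y\},
\]
and let $r^\star$ be the Euclidean projection of $r$ onto $\mc R_\epsilon$.

A state $x$ is \emph{attainable} if some bounded admissible trajectory $(x_k,u_k)_{k<0}$ leads to $x_0=x$. Every admissible equilibrium is attainable, and so is every state that can be reached admissibly from one.\medskip

\noindent\textbf{Control Objectives:} Using an MPC law of fixed horizon, achieve
\begin{itemize}
\item \textit{Safety:} the closed-loop trajectory is admissible;
\item \textit{Convergence:} $z_k\to r^\star$;
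\item \textit{Speed:} the MPC receives $r^\star$ within a time that is bounded in terms of the horizon it would need without a governor.
\end{itemize}

\section{Control Strategy}
We use the MPC law of \cite{fg} without modification.

\begin{ass}\label{ass:cost}
The weights satisfy $Q\succeq0$ and $R\succ0$, and $(A,Q)$ is detectable.
\end{ass}
Let $P$ be the stabilizing solution of the algebraic Riccati equation and let $K$ be the LQR gain. Then $A_K=A-BK$ is Schur and
\begin{equation}\label{eq:lyap}
P=A_K^TPA_K+Q+K^TRK.
\end{equation}
With $C_K=C-DK$, the terminal law $u=\bar u_v-K(x-\bar x_v)$ has the invariant terminal set \cite{gilberttan}
\begin{align*}
\mc T=\{(x,v)~|~&v\in\mc R_\epsilon,\\
&\bar y_v+C_KA_K^i(x-\bar x_v)\in\mc Y~~\forall i\ge0\}.
\end{align*}
Writing $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, the optimal control problem is
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_\mu~~&\|\xi_N-\bar x_v\|_P^2+\sum_{i=0}^{N-1}\ell(\xi_i-\bar x_v,\mu_i-\bar u_v)\\
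\mathrm{s.t.}~~&\xi_0=x,\quad(\xi_N,v)\in\mc T,\\
&\xi_{i+1}=A\xi_i+B\mu_i,\quad0\le i<N,\\
&C\xi_i+D\mu_i\in\mc Y,\qquad0\le i<N.
\end{align}
\end{subequations}
Its first optimal input is the feedback $\kappa(x,v)$. The feasible set $\Gamma_N$ consists of the pairs $(x,v)$ for which \eqref{eq:ocp} is feasible, with $\Gamma_0=\mc T$. Equivalently, $(x,v)\in\Gamma_N$ if $v\in\mc R_\epsilon$ and some infinite admissible trajectory from $x$ obeys the terminal law from step $N$ on. We call such a trajectory an \emph{$N$-step plan}.

\begin{lmm}\label{lmm:basic}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold. For $N\ge0$, the set $\Gamma_N$ is a closed convex neighborhood of the origin, with $\Gamma_N\subseteq\Gamma_{N+1}$ and $-\Gamma_N\subseteq\gamma\Gamma_N$. If $N\ge1$, $(x,v)\in\Gamma_N$, and $u=\kappa(x,v)$, then $Cx+Du\in\mc Y$ and $(Ax+Bu,v)\in\Gamma_N$.
\end{lmm}
\begin{proof}
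The feasible triples $(x,v,\mu)$ form an intersection of preimages of $\mc Y$ under linear maps. This set is convex, inherits the asymmetry bound $\gamma$, and is the sum of a compact set and the common kernel of the maps. Its projection $\Gamma_N$ is therefore closed and convex and obeys the same bound. Since $A_K$ is Schur, $\mc T$ is a neighborhood of the origin. The remaining claims hold because an $N$-step plan is an $(N+1)$-step plan, and it remains a plan when its first step is removed.
\end{proof}

The FG of \cite{fg} applies $u_k=\kappa(x_k,g(x_k,r))$, where
\begin{equation}\label{eq:fg}
g(x,r)=\arg\min_v\,\{\|v-r\|_2^2~|~(x,v)\in\Gamma_N\}.
\end{equation}
Its region of attraction is $\mc D=\Pi_x\Gamma_N$. As in \cite{fg}, the benchmark is the shortest horizon that needs no governor,
\[
N^*=\inf\{T~|~(x_0,r^\star)\in\Gamma_T\}.
\]
This is also the minimum time in which any admissible trajectory reaches the terminal set of $r^\star$. If $N^*\le N$, then $g(x_0,r)=r^\star$ and there is nothing to govern.

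\section{The Minimum-Step Feasibility Governor}
The rule \eqref{eq:fg} accepts every improvement of the reference. However, a tiny improvement can force the MPC to discard a plan that was about to make real progress. The Minimum-Step Feasibility Governor (MFG) instead waits until a sizable improvement is available. Holding the reference until a test is passed is a familiar device \cite{fgtac,garone}. Here the required step is read off the feasible set itself.

\subsection{Governor Design}
We measure a reference change $\Delta$ by
\[
\psi(\Delta)=\inf\{\rho>0~|~(0,\Delta)\in\rho\,\Gamma_N\}.
\]
By Lemma~\ref{lmm:basic}, $\psi$ is finite, subadditive, and positively homogeneous. Given $x_0\in\mc D$, the MFG sets $s_0=0$ and
\begin{equation}\label{eq:m}
v_0=g(x_0,r),\quad\Delta=r^\star-v_0,\quad m=\lfloor2\psi(\Delta)/\epsilon\rfloor+1.
\end{equation}
For $k\ge1$ it computes
\begin{subequations}\label{eq:mfg}
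\begin{align}
\hat s_k&=\max\{s\in[0,1]~|~(x_k,v_0+s\Delta)\in\Gamma_N\},\label{eq:shat}\\
s_k&=\begin{cases}\hat s_k&\text{if }\hat s_k\ge\min\{1,s_{k-1}+1/m\},\\ s_{k-1}&\text{otherwise.}\end{cases}
\end{align}
\end{subequations}
The reference is $v_k=v_0+s_k\Delta$ and the input is $u_k=\kappa(x_k,v_k)$. An \emph{update} is a time $k\ge1$ with $v_k\ne v_{k-1}$.

\subsection{Properties}
The guarantees are expressed through
\begin{equation}\label{eq:M}
M_{N,T}=26\,n^{5/2}\,(11T/N)^n,\qquad n\le N\le T.
\end{equation}
On attainable states, $\Gamma_T$ exceeds $\Gamma_N$ by a factor of at most $\gamma M_{N,T}$ (Theorem~\ref{thm:growth}). The MFG is safe on all of $\mc D$ (Theorem~\ref{thm:safe}). For $n\le N\le N^*$, it reaches $r^\star$ after at most $1+2(1+\gamma)M_{N,N^*}/\epsilon$ updates, whether or not $x_0$ is attainable (Theorem~\ref{thm:updates}). If the states and inputs are bounded and $Q\succ0$, this yields an explicit convergence time (Theorem~\ref{thm:time}).

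\subsection{Implementation}
The MFG does not need to know $N^*$ or any constant from the analysis. When $\mc Y$ and $\mc T$ are polyhedra, $\psi(\Delta)$ and $\hat s_k$ are found by linear programs with the constraints of \eqref{eq:ocp} and one extra variable. Likewise, $v_0$ is found by one quadratic program in $(\mu,v)$. Hence $\Gamma_N$ never has to be computed by projection. If a half-space representation of $\Gamma_N$ is available, the linear programs reduce to ratio tests.

\section{Theoretical Analysis}
We first prove the growth law, which concerns only the feasible sets, and then apply it to the closed loop.

\subsection{Growth of the Feasible Set}
The aim is to compress a $T$-step plan into $N$ steps. The first lemma parameterizes state sequences by a free input that drives a stable system backwards in time. This change of variables distorts peak values by at most $2n+1$ in either direction.

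\begin{lmm}\label{lmm:normal}
Let $|\cdot|$ be a norm on $\reals^{2n}$ induced by an inner product. There are a Schur matrix $\Phi\in\reals^{n\times n}$ and a matrix $S\succ0$ with the following property. Given a bounded sequence $(x_k)$ in $\reals^n$, put
\[
w_k=(x_k,x_{k+1}),\qquad c_k=x_k-\Phi x_{k+1}.
\]
\begin{enumerate}
\item[(a)] If the sequence is indexed by $k\ge0$, then
\[\sup\nolimits_k|w_k|\le(2n+1)\sup\nolimits_k\|c_k\|_S.\]
\item[(b)] If it is indexed by $k\in\mathbb Z$, then
\[\sup\nolimits_k\|c_k\|_S\le(2n+1)\sup\nolimits_k|w_k|.\]
\end{enumerate}
\end{lmm}
\begin{proof}
Minimize $\sum_{k<0}|(\xi_k,\xi_{k+1})|^2$ over all sequences with $\xi_0=x$. This least-squares problem has a finite value, as seen by taking $\xi_k=0$ for $k<0$. The value is a positive definite quadratic form $\|x\|_W^2$ and satisfies the Bellman equation
\[
\|x'\|_W^2=\min\nolimits_x\,\{\|x\|_W^2+|(x,x')|^2\}.
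\]
Completing the square in $x$ gives $\Phi$ and $S\succ0$ such that
\begin{equation}\label{eq:square}
\|x\|_W^2+|(x,x')|^2=\|x'\|_W^2+\|x-\Phi x'\|_S^2
\end{equation}
for all $x,x'$. Taking $x=\Phi x'$ shows that $\|\Phi x'\|_W<\|x'\|_W$ for $x'\ne0$, so $\Phi$ is Schur.

Measure states by $\|\cdot\|_W$, the vectors $c$ by $\|\cdot\|_S$, and the vectors $w$ by $|\cdot|$. Adjoints and operator norms below refer to these inner products. By \eqref{eq:square}, the linear map
\[
U=\begin{bmatrix}\Phi&U_{12}\\U_{21}&U_{22}\end{bmatrix}:\ (x',c)\mapsto(x,w),
\]
defined by $x=\Phi x'+c$ and $w=(x,x')$, is an isometry. Hence $U^*U=I$ and $UU^*\preceq I$. Set $H_0=U_{22}$ and $H_{i+1}=U_{21}\Phi^iU_{12}$. Every sequence satisfies
\[
(x_k,w_k)=U(x_{k+1},c_k),\quad(x_{k+1},c_k)=U^*(x_k,w_k).
\]
Iterate the first relation into the future in case (a), and the second into the past in case (b). Since $\Phi$ is Schur and the sequence is bounded, this gives, respectively,
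\[
w_k=\sum_{i\ge0}H_ic_{k+i},\qquad c_k=\sum_{i\ge0}H_i^*w_{k-i}.
\]

It remains to show that $\sum_i\|H_i\|\le2n+1$, for which we argue as in \cite{boyddoyle}. The upper left blocks of $U^*U$ and $UU^*$ give
\[
U_{21}^*U_{21}=I-\Phi^*\Phi,\qquad U_{12}U_{12}^*\preceq I-\Phi\Phi^*.
\]
Telescoping and taking traces, we obtain
\[
\sum_{j\ge0}\|U_{21}\Phi^j\|^2\le n,\qquad\sum_{j\ge0}\|\Phi^jU_{12}\|^2\le n.
\]
Separating even and odd powers of $\Phi$ and applying the Cauchy--Schwarz inequality yields
\[
\sum_{i\ge1}\|H_i\|\le\sum_{j\ge0}\|U_{21}\Phi^j\|\big(\|\Phi^jU_{12}\|+\|\Phi^{j+1}U_{12}\|\big)\le2n.
\]
Finally, $\|H_0\|\le1$.
\end{proof}

The next estimate is a standard step in Tur\'an's method \cite{turan}.

\begin{lmm}\label{lmm:rem}
Let $q$ be a monic polynomial of degree $d$ with all roots in the closed unit disk. The remainder $p$ of $\zeta^l$ on division by $q(\zeta)$ satisfies $\|p\|_1\le\sum_{i=0}^{d-1}2^i\binom li$.
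\end{lmm}
\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be the roots. Newton's interpolation formula gives
\[
p(\zeta)=\sum_{i=0}^{d-1}a_i\prod_{j=1}^{i}(\zeta-\lambda_j),
\]
where $a_i$ is the divided difference of $\zeta^l$ at $\lambda_1,\dots,\lambda_{i+1}$. This is the sum of all $\binom li$ monomials of degree $l-i$ in those roots, so $|a_i|\le\binom li$. The $i$-th product has $\|\cdot\|_1\le2^i$.
\end{proof}

We can now compress an arbitrary bounded sequence.

\begin{lmm}\label{lmm:compress}
Let $\mc K\subset\reals^{2n}$ be compact, convex, and symmetric, and let $(x_k,x_{k+1})\in\mc K$ for all $k\in\mathbb Z$. Let $n\le N\le T$. Then there are points $\xi_0,\dots,\xi_N$, indices $k_0,\dots,k_n\ge T$, and real numbers $\alpha_0,\dots,\alpha_n$ such that
\begin{gather*}
(\xi_i,\xi_{i+1})\in M_{N,T}\,\mc K\quad(0\le i<N),\\
\xi_0=x_0,\qquad\xi_N=\sum\nolimits_j\alpha_jx_{k_j},\\
\sum\nolimits_j\alpha_j=1,\qquad\sum\nolimits_j|\alpha_j|\le M_{N,T}.
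\end{gather*}
\end{lmm}
\begin{proof}
Put $b=\lfloor N/n\rfloor$, $h=\lceil T/b\rceil$, and $k_j=hb+N-jb$. Then $h\ge n$ and $k_j\ge T$ for $0\le j\le n$. From $hb\le T+b-1$, $N\le T$, and $N\le nb+n-1$,
\[
\frac{hN}{nT}\le\frac{N+b-1}{nb}\le\frac{nb+n+b-2}{nb}\le2.
\]
Therefore
\begin{equation}\label{eq:M0}
M_0:=\sum_{i=0}^n2^i\binom hi\le\Big(\frac{2\eu h}n\Big)^n\le\Big(\frac{11T}N\Big)^n.
\end{equation}

Suppose first that $\mc K$ has nonempty interior. By John's theorem \cite{john}, some inner product norm satisfies
\begin{equation}\label{eq:john}
\mc K\subseteq\{w~|~|w|\le1\}\subseteq\sqrt{2n}\,\mc K.
\end{equation}
Take $\Phi$, $S$, and $c_k$ from Lemma~\ref{lmm:normal}. Then
\begin{equation}\label{eq:series}
\|c_k\|_S\le2n+1,\qquad x_k=\sum_{i\ge0}\Phi^ic_{k+i}.
\end{equation}

Let $q$ be the characteristic polynomial of $\Phi^b$. Let $p_l(\zeta)=\sum_{j<n}p_{lj}\zeta^j$ be the remainder of $\zeta^l$ modulo $q(\zeta)$, and let $\alpha(\zeta)=\sum_{j\le n}\alpha_j\zeta^j$ be the remainder of $\zeta^h$ modulo $(\zeta-1)q(\zeta)$. These polynomials are real and $\alpha(1)=1$. By the Cayley--Hamilton theorem,
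\begin{equation}\label{eq:ch}
p_l(\Phi^b)=\Phi^{lb},\qquad\alpha(\Phi^b)=\Phi^{hb}.
\end{equation}
Lemma~\ref{lmm:rem} and the identity $\sum_{l<h}\binom li=\binom h{i+1}$ give
\begin{equation}\label{eq:l1}
\sum_{l=0}^{h-1}\|p_l\|_1\le M_0,\qquad\|\alpha\|_1\le M_0.
\end{equation}

We fold the first $hb$ inputs into $nb$ steps by setting
\[
c'_{jb+i}=\sum_{l=0}^{h-1}p_{lj}\,c_{lb+i},\qquad0\le j<n,~~0\le i<b,
\]
and $c'_k=0$ for $k\ge nb$. We advance the remaining inputs by setting
\[
c''_k=\sum_{0\le j\le n,\ jb\le k}\alpha_j\,c_{hb+k-jb},\qquad k\ge0.
\]
For $k\ge0$, define $\xi_k=\sum_{i\ge0}\Phi^i(c'_{k+i}+c''_{k+i})$. By \eqref{eq:series} and \eqref{eq:ch},
\begin{align*}
\xi_0&=\sum_{l=0}^{h-1}\sum_{i=0}^{b-1}\Phi^ip_l(\Phi^b)c_{lb+i}+\alpha(\Phi^b)x_{hb}\\
&=\sum_{k=0}^{hb-1}\Phi^kc_k+\Phi^{hb}x_{hb}=x_0.
\end{align*}
For $k\ge N\ge nb$, the term $c'_k$ vanishes and $c''_k$ contains every $j\le n$. Hence $\xi_N=\sum_j\alpha_jx_{k_j}$.

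The sequence $(\xi_k)$ is bounded and $\xi_k-\Phi\xi_{k+1}=c'_k+c''_k$. By \eqref{eq:series} and \eqref{eq:l1}, this vector has $S$-norm at most $2(2n+1)M_0$. Lemma~\ref{lmm:normal}(a) and \eqref{eq:john} now give
\[
(\xi_k,\xi_{k+1})\in2\sqrt{2n}\,(2n+1)^2M_0\,\mc K\subseteq M_{N,T}\,\mc K,
\]
where we used \eqref{eq:M0} and $18\sqrt2<26$.

If $\mc K$ has empty interior, add a ball of radius $\delta$ to it and let $\delta\to0$. The indices $k_j$ do not depend on $\delta$, and the $\alpha_j$ and $\xi_0,\dots,\xi_N$ remain bounded. Any limit point has the required properties.
\end{proof}

\begin{thm}[Growth Law]\label{thm:growth}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold and let $n\le N\le T$. If $(x,v)\in\Gamma_T$ and $x$ is attainable, then
\[
(x,v)\in\gamma\,M_{N,T}\,\Gamma_N.
\]
\end{thm}
\begin{proof}
Write $M=M_{N,T}$. Join a bounded admissible past of $x$ to a $T$-step plan for $(x,v)$. Since $A_K$ is Schur, the result is a bounded admissible trajectory $(x_k,u_k)_{k\in\mathbb Z}$. It satisfies $x_0=x$ and $(x_k,v)\in\mc T$ for $k\ge T$.

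Let $\mc W$ be the closed convex hull of the points $\pm(x_k,u_k)$. This set is compact, and $C\xi+D\mu\in\gamma\mc Y$ for all $(\xi,\mu)\in\mc W$. Apply Lemma~\ref{lmm:compress} with
\[
\mc K=\{(\xi,A\xi+B\mu)~|~(\xi,\mu)\in\mc W\}.
\]
Since $(\xi_i,\xi_{i+1})\in M\mc K$, there are inputs $\mu_i$ with
\[
\xi_{i+1}=A\xi_i+B\mu_i,\qquad C\xi_i+D\mu_i\in\gamma M\mc Y.
\]
The $\alpha_j$ sum to one, $\mc T$ is convex, and $\pm\mc T\subseteq\gamma\mc T$. Thus
\[
(\xi_N,v)=\sum\nolimits_j\alpha_j(x_{k_j},v)\in\gamma M\mc T.
\]
Dividing $\xi$, $\mu$, and $v$ by $\gamma M$ gives a feasible point of \eqref{eq:ocp}.
\end{proof}

\begin{rmk}
The set $\rho\Gamma_N$ is the feasible set for the constraints $\rho\mc Y$. Theorem~\ref{thm:growth} therefore states how much constraint relaxation makes up for a shorter horizon. The proof applies to any convex terminal set with $\pm\mc T\subseteq\gamma\mc T$ whose points start bounded admissible trajectories that stay in it. This includes the terminal equality constraint $\xi_N=\bar x_v$, $v\in\mc R_\epsilon$.
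\end{rmk}

\subsection{Safety and Recursive Feasibility}

\begin{thm}[Safety \& Recursive Feasibility]\label{thm:safe}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold and let $x_0\in\mc D$. Then the MFG is well defined, with $(x_k,v_k)\in\Gamma_N$ and $y_k\in\mc Y$ for all $k\ge0$.
\end{thm}
\begin{proof}
We have $(x_0,v_0)\in\Gamma_N$ by \eqref{eq:fg}. If $(x_k,v_k)\in\Gamma_N$, Lemma~\ref{lmm:basic} gives $y_k\in\mc Y$ and $(x_{k+1},v_k)\in\Gamma_N$. So \eqref{eq:shat} is feasible at time $k+1$, and either choice of $s_{k+1}$ gives $(x_{k+1},v_{k+1})\in\Gamma_N$.
\end{proof}

\subsection{Convergence and Speed}
The growth law bounds the distance between two references that are feasible at the same state. That state need not be attainable.

\begin{lmm}\label{lmm:psi}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold and let $n\le N\le T$. If $(x,v)$ and $(x,v')$ belong to $\Gamma_T$, then $\psi(v'-v)\le(1+\gamma)M_{N,T}$.
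\end{lmm}
\begin{proof}
Let $\Gamma'_i$ be the feasible sets obtained by replacing $\mc Y$ with the symmetric set $\mc Y-\mc Y$ in all definitions. Subtracting the two plans shows that $(0,v'-v)\in\Gamma'_T$. The origin is attainable, so Theorem~\ref{thm:growth} gives $(0,v'-v)\in M_{N,T}\Gamma'_N$. Finally, $\mc Y-\mc Y\subseteq(1+\gamma)\mc Y$ implies $\Gamma'_N\subseteq(1+\gamma)\Gamma_N$.
\end{proof}

The governor can always move once the tracking error lies in
\[
\mc S=\{\tilde x~|~C_KA_K^i\tilde x\in\tfrac\epsilon2\mc Y~~\forall i\ge0\},
\]
which is a neighborhood of the origin.

\begin{lmm}\label{lmm:room}
Under the hypotheses of Theorem~\ref{thm:safe}, if $k\ge1$ and $x_k-\bar x_{v_{k-1}}\in\mc S$, then $s_k\ge\min\{1,s_{k-1}+1/m\}$.
\end{lmm}
\begin{proof}
Let $v=v_{k-1}$ and $v'=v_0+\min\{1,s_{k-1}+1/m\}\Delta$. Both lie in the convex set $\mc R_\epsilon$. By \eqref{eq:m}, $\psi(v'-v)<\epsilon/2$, so $(0,v'-v)\in\frac\epsilon2\Gamma_N$. Add three trajectories: the equilibrium for $v$, the LQR response from $x_k-\bar x_v$ with zero reference, and $\epsilon/2$ times an $N$-step plan for $\frac2\epsilon(0,v'-v)$. The sum starts at $x_k$ and obeys the terminal law for $v'$ from step $N$ on. Its outputs lie in
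\[
(1-\epsilon)\mc Y+\tfrac\epsilon2\mc Y+\tfrac\epsilon2\mc Y=\mc Y.
\]
Hence $(x_k,v')\in\Gamma_N$ and the test in \eqref{eq:mfg} is passed.
\end{proof}

An explicit bound on the time needed to reach $\mc S$ uses one more assumption.

\begin{ass}\label{ass:bounded}
The set $\mc Z=\{(x,u)~|~Cx+Du\in\mc Y\}$ is bounded, and $Q\succ0$.
\end{ass}
Let $\ell_0$ and $\omega\ell_0$ be the minimum and maximum of $\ell$ on the boundary of $\mc Z$. Let $\tau$ be the smallest integer with $P\preceq\tau(Q+K^TRK)$, which serves as a time constant of the LQR. Define
\begin{equation}\label{eq:ts}
L=\Big\lceil\log_2\frac{144\,\omega\tau^2(N+\tau)}{\epsilon^2}\Big\rceil,\qquad t_s=L(N^2+\tau).
\end{equation}
The sizes of the constraints enter only through the logarithm of $\omega$.

\begin{lmm}\label{lmm:settle}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold, let $(x_0,v)\in\Gamma_N$, and apply $u_k=\kappa(x_k,v)$. Then $\tilde x_k=x_k-\bar x_v$ tends to zero. If Assumption~\ref{ass:bounded} also holds, then $\tilde x_{t_s}\in\mc S$.
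\end{lmm}
\begin{proof}
As in \cite{rossiter}, use the variables $\nu_i=\mu_i-\bar u_v+K(\xi_i-\bar x_v)$. The cost in \eqref{eq:ocp} becomes $\|x-\bar x_v\|_P^2+\|\nu\|^2$, where $\|\nu\|^2=\sum_{i<N}\|\nu_i\|^2_{R+B^TPB}$. Let $\nu^k$ be the minimizer at time $k$, and let $\sigma\nu=(\nu_1,\dots,\nu_{N-1},0)$.

The vector $\nu^{k+1}$ has least norm in a convex set containing $\sigma\nu^k$. Thus $d^k=\nu^{k+1}-\sigma\nu^k$ satisfies
\[
\|\nu^{k+1}\|^2+\|d^k\|^2\le\|\sigma\nu^k\|^2\le\|\nu^k\|^2.
\]
Since $\sigma^N=0$, we have $\nu^{k+N}=\sum_{j=0}^{N-1}\sigma^{N-1-j}d^{k+j}$, and so
\[
\|\nu^{k+N}\|^2\le N\big(\|\nu^k\|^2-\|\nu^{k+N}\|^2\big).
\]
As $(1+1/N)^N\ge2$, the nonincreasing sequence $\|\nu^k\|^2$ is at least halved every $N^2$ steps. Now $\tilde x_{k+1}=A_K\tilde x_k+B\nu_0^k$ implies $\tilde x_k\to0$.

Under Assumption~\ref{ass:bounded}, $\ell\le4\omega\ell_0$ on $\mc Z-\mc Z$. The cost of any feasible point of \eqref{eq:ocp} is therefore at most $J=4\omega\ell_0(N+\tau)$. It follows that $\|\tilde x_k\|_P^2\le J$ for all $k$, and $\|\nu^k\|^2\le2^{-L}J$ for $k\ge LN^2$. By \eqref{eq:lyap} and the definition of $\tau$,
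\[
\|\tilde x_{k+1}\|_P\le\big(1-\tfrac1{2\tau}\big)\|\tilde x_k\|_P+\|\nu^k\|.
\]
Applying this for $L\tau$ steps from $k=LN^2$ gives
\[
\|\tilde x_{t_s}\|_P\le(1+2\tau)\,2^{-L/2}\sqrt J\le\tfrac\epsilon2\sqrt{\ell_0}.
\]
By \eqref{eq:lyap}, each stage of the LQR response from $\tilde x_{t_s}$ then has cost at most $\epsilon^2\ell_0/4$, and hence lies in $\frac\epsilon2\mc Z$.
\end{proof}

\begin{thm}[Number of Updates]\label{thm:updates}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold and let $x_0\in\mc D$. The MFG reaches $v_k=r^\star$ in finite time, after at most $m$ updates, and $x_k\to\bar x_{r^\star}$, $z_k\to r^\star$. If $n\le N\le N^*$, then
\begin{equation}\label{eq:mbound}
m\le1+\frac{52(1+\gamma)\,n^{5/2}}{\epsilon}\Big(\frac{11N^*}{N}\Big)^n.
\end{equation}
Moreover, any governor that takes the reference of the same MPC law from $v_0$ to $r^\star$ while keeping \eqref{eq:ocp} feasible makes at least $\epsilon(m-1)/(2+2\gamma)$ updates.
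\end{thm}
\begin{proof}
Every update raises $s_k$ by at least $1/m$ or sets it to one, so there are at most $m$ updates. By Lemmas~\ref{lmm:room} and~\ref{lmm:settle}, $s_k$ cannot remain at a value below one forever. Thus $v_k=r^\star$ eventually, which also shows that $N^*$ is finite. From then on, $\tilde x_k$ and $\nu^k$ tend to zero as in Lemma~\ref{lmm:settle}, which gives the stated limits.

If $n\le N\le N^*$, both $(x_0,v_0)$ and $(x_0,r^\star)$ lie in $\Gamma_{N^*}$. Lemma~\ref{lmm:psi} gives $\psi(\Delta)\le(1+\gamma)M_{N,N^*}$, and \eqref{eq:mbound} follows from \eqref{eq:m}.

Under any other governor, both $(x_k,v_{k-1})$ and $(x_k,v_k)$ lie in $\Gamma_N$. Their difference lies in $(1+\gamma)\Gamma_N$, so $\psi(v_k-v_{k-1})\le1+\gamma$. By subadditivity, at least $\psi(\Delta)/(1+\gamma)$ updates are needed, and $\psi(\Delta)\ge\epsilon(m-1)/2$.
\end{proof}

\begin{thm}[Convergence Time]\label{thm:time}
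Let Assumptions~\ref{ass:plant}--\ref{ass:bounded} hold, let $x_0\in\mc D$, and let $n\le N\le N^*$. Then the MFG satisfies $v_k=r^\star$ for all $k\ge m\,t_s$, where $m$ obeys \eqref{eq:mbound} and $t_s$ is given by \eqref{eq:ts}. At time $k=(m+1)t_s$, we have $(x_k,r^\star)\in\mc T$.
\end{thm}
\begin{proof}
We claim that $s_{k+t_s}\ge\min\{1,s_k+1/m\}$ for every $k$. This is clear if an update occurs strictly between $k$ and $k+t_s$. Otherwise, Lemma~\ref{lmm:settle} gives $x_{k+t_s}-\bar x_{v_k}\in\mc S$, and Lemma~\ref{lmm:room} applies. Hence $s_{mt_s}=1$. After $t_s$ further steps, $x_k-\bar x_{r^\star}\in\mc S$, which implies $(x_k,r^\star)\in\mc T$.
\end{proof}

\begin{rmk}\label{rmk:stored}
The term $N^2$ in $t_s$ comes from re-optimizing while the reference is held. Suppose instead that \eqref{eq:ocp} is solved only initially and at updates, and that the stored plan is followed in between. Then $\nu$ vanishes after $N$ steps, and the same proofs apply with $t_s=N+L\tau$.
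\end{rmk}

\section{Worst-Case Examples}
The following examples can be solved by hand. All of them have symmetric box constraints and satisfy Assumptions~\ref{ass:plant}--\ref{ass:bounded}, as well as the assumptions of \cite{fg}.

\subsection{Attainability Is Needed}
Let $x_{k+1}=x_k/2+u_k$, $z=x$, and $Q=R=1$, with constraints $|x|\le1$ and $|u|\le\eta=2^{-T}$. Applying zero for $T-1$ steps and then $-\eta$ shows that $(1,0)\in\Gamma_T$.

Here $K=P/(2+2P)\ge1/4$ and $\bar u_v=v/2$. A pair $(\xi_N,v)\in\mc T$ therefore has $|v|\le2\eta$ and $|\xi_N-v|\le8\eta$. The inputs contribute at most $2\eta$ to $\xi_N$, so $|x|\le12\cdot2^N\eta$ on $\Gamma_N$. Thus $(1,0)\in\rho\Gamma_N$ requires $\rho\ge2^{T-N}/12$. By Theorem~\ref{thm:growth}, such exponential growth is possible only on states that are not attainable.

\subsection{The Exponent Is Optimal}
Consider the shift register
\begin{equation}\label{eq:shift}
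x_k=(u_{k-1},\dots,u_{k-n}),\qquad z_k=u_{k-1},
\end{equation}
with $Q=I$, $R=1$, $\epsilon=1/2$, and $x_0=0$. Then $P=\mathrm{diag}(n,\dots,1)$, $K=0$, and $\tau=n$. The terminal law is $u=v$.

Let $\nabla u_k=u_k-u_{k-1}$. Given an integer $b\ge1$, take the target $r=(b/2)^n$ and the constraints
\begin{equation}\label{eq:chain}
|\nabla^nu_k|\le1,\qquad\|(x_k,u_k)\|_\infty\le2r.
\end{equation}
If $\nabla^nu$ is regarded as the input, this is a chain of $n$ integrators with a deadbeat terminal law. We have $r^\star=r$, $\gamma=1$, and $\omega\le4(n+1)b^{2n}$.

\begin{thm}[Lower Bound]\label{thm:lower}
Consider \eqref{eq:shift}--\eqref{eq:chain} with $n\le N\le T=nb$. Then $(0,r)\in\Gamma_T$, so that $N^*\le T$, whereas $(0,r)\in\rho\Gamma_N$ requires $\rho\ge(T/(11N))^n$. Moreover, let an admissible trajectory from $x_0=0$ and a sequence of references satisfy $(x_k,v_k)\in\Gamma_N$ for all $k$ and $v_t=r$. Then there are at least $\theta-1$ updates, and
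\[
t\ge N(\theta-2),\qquad\text{where }\theta=\frac12\Big(\frac T{17N}\Big)^n.
\]
\end{thm}
\begin{proof}
Take the input with generating function
\[
\sum_{k\ge0}u_k\zeta^k=\frac r{1-\zeta}\Big(\frac{1+\zeta+\dots+\zeta^{b-1}}b\Big)^n.
\]
It stays in $[0,r]$ and equals $r$ from time $n(b-1)$ on. The sequence $\nabla^nu$ has generating function $2^{-n}(1-\zeta^b)^n/(1-\zeta)$, whose coefficients lie in $[-1,1]$. Hence $(0,r)\in\Gamma_T$.

If a sequence vanishes at negative times and $|\nabla^nu_k|\le1$, summing $n$ times gives
\begin{equation}\label{eq:sum}
|u_j|\le\binom{j+n}n\le\Big(\frac{\eu(j+n)}n\Big)^n.
\end{equation}
An $N$-step plan for $(0,v)$ has $u_N=v$, so $|v|\le(2\eu N/n)^n$. Taking $v=r/\rho$ and using $4\eu<11$ gives the bound on $\rho$.

For $0\le j\le N$, compare two admissible trajectories from $x_k$. The first is a plan for $(x_k,v_k)$. The second follows the given trajectory for $j$ steps and then a plan for $(x_{k+j},v_{k+j})$. After $2N$ steps, their inputs are $v_k$ and $v_{k+j}$. Applying \eqref{eq:sum} to half their difference gives
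\[
|v_{k+j}-v_k|\le d:=2(3\eu N/n)^n.
\]
Since also $|v_0|\le d$, there are at least $r/d-1$ updates, and $r\le d(1+\lceil t/N\rceil)$. Finally, $r/d\ge\theta$ because $6\eu<17$.
\end{proof}

Theorem~\ref{thm:lower} covers every governor, as well as MPC for tracking with the same horizon and terminal set. For fixed $\gamma$ and $\epsilon=1/2$, it matches Theorem~\ref{thm:growth} and \eqref{eq:mbound} up to a factor $c^n$, where $c$ is an absolute constant. The time bounds agree in the exponent of $N^*$, but not in the time per update. This is $N$ in Theorem~\ref{thm:lower}, $N+L\tau$ in Remark~\ref{rmk:stored}, and $L(N^2+\tau)$ in Theorem~\ref{thm:time}, with $L=O(n\log(2T))$ for this family.

\subsection{The Original Governor Obeys No Such Bound}
Take \eqref{eq:shift} with $n=2$ and the same $Q$, $R$, $\epsilon$, and $x_0$. Let $N=3$ and $r=5$. Write $a_k=u_k-u_{k-1}$ and, for $\beta\in(1,2]$, impose
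\begin{equation}\label{eq:creep}
|a_k+\beta a_{k-1}|\le1,\qquad\|(x_k,u_k)\|_\infty\le10.
\end{equation}
Fifteen increments of $1/3$ are admissible, so $N^*\le15$. Moreover, $r^\star=r$, $\gamma=1$, $\tau=2$, and $\omega\le1800$. By Theorem~\ref{thm:time}, the convergence time of the MFG is bounded uniformly in $\beta$.

\begin{thm}[Slow Convergence of the FG]\label{thm:greedy}
For this example, the FG \eqref{eq:fg} satisfies $v_k<r$ for all $k\le1/(2\beta-2)$.
\end{thm}
\begin{proof}
Index a plan from the current time. It has increments $a_0,\dots,a_3$, followed by $a_4=0$. Put $w_i=a_i+\beta a_{i-1}$. Solving backwards from $a_4=0$ gives
\[
v-u_{-1}=\sum_{j=0}^3a_j=\sum_{i=1}^4\lambda_iw_i,\qquad\lambda_i=\frac{1-(-\beta)^{-i}}{1+\beta}.
\]
Each $\lambda_i$ lies in $(0,1)$. Hence $v-u_{-1}\le\lambda:=\sum_i\lambda_i<4$, with equality only if $w_1=\dots=w_4=1$. In that case $a_j=\lambda_{4-j}>0$.

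If $a_{-1}\in\{0,\lambda_4\}$, this extremal plan also satisfies $0<w_0\le(1+\beta)\lambda_4<1$. The other constraints hold whenever the past inputs lie in $[0,5]$ and $u_{-1}+\lambda\le5$. Under these conditions, the FG selects $v=u_{-1}+\lambda$, the extremal plan is the only feasible point of \eqref{eq:ocp}, and the applied increment is $\lambda_4$.

By induction, $u_{k-1}=k\lambda_4$ and $v_k=k\lambda_4+\lambda<5$ for all $k\le1/\lambda_4$. The claim follows from $\lambda_4\le(1-\beta^{-4})/2\le2(\beta-1)$.
\end{proof}

At every step, the FG postpones a large move in exchange for a gain of order $\beta-1$ in the reference. The minimum step in \eqref{eq:mfg} rules out this exchange.

\section{Conclusions}
For a linear plant with $n$ states and convex constraints, extending the horizon from $N\ge n$ to $T$ enlarges the MPC feasible set on attainable states by a factor of at most $O((T/N)^n)$. The constant depends only on $n$ and the asymmetry of the constraints. A governor with a minimum step turns this law into a bound of the same order on the number of reference updates, and into an explicit time bound when states and inputs are bounded and the weights are positive definite. The exponent is attained by a chain of integrators. It remains open whether the term $N^2$ in the time between updates can be reduced for the re-optimizing controller, and whether a smaller exponent holds for large plants with few slow modes.

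\end{document}
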